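# LOGCONCAVITY OF FLOOD CONTROL RELIABILITY FOR INTEGER AND INFINITELY DIVISIBLE INFLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prékopa and Szántai proved that if the inflows to a tree of reservoirs have a logconcave distribution, then the probability of retaining a flood is a logconcave function of the capacities. We obtain this conclusion for two classes of inflows that may have atoms. For independent nonnegative integer inflows on any river tree, the reliability at integer capacities is the restriction of a logconcave function if and only if every inflow has a logconcave distribution function. No correction factor or capacity margin is needed. Sufficiency persists under certain kinds of dependence along unbranched reaches. For dependent real inflows, we characterize the Lévy processes whose images under all nonnegative matrices have logconcave distribution functions at all times. Adding the value of such a process to an independent logconcave inflow keeps the reliability logconcave.

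**Keywords:** Stochastic Programming, Probabilistic Constraint, Discrete Logconcavity, Lévy Process.

## 1 Formulation of the problem

We study the flood control model of Prékopa and Szántai [13]. After the edges without reservoir are contracted, the river system becomes a rooted tree whose vertices $1,\dots,n$ are the reservoirs. Water moves towards the root $n$. Let $A_i$ be the set of reservoirs immediately upstream of $i$, and let $K_i$ be the capacity of $i$. Let $y_i$ be the random inflow that reaches $i$ without passing another reservoir. The load $x_i$ and the overflow $o_i$ are

$$x_i=y_i+\sum_{l\in A_i}o_l,\qquad o_i=\max(0,\,x_i-K_i).\tag{1.1}$$

We use these formulas for capacities of either sign. The reliability of the system is

$$h(K)=\mathbb P(x_n\le K_n)=\mathbb P(o_n=0).\tag{1.2}$$

For a given level $0<p<1$, the design problem without penalty term is

$$\text{minimize }\sum_i c_i(K_i)\quad\text{subject to}\quad h(K)\ge p,\quad 0\le K_i\le V_i.\tag{1.3}$$

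The central result of [13], Theorem 8 there, states that $h$ is logconcave (quasi-concave) if $y$ has a logconcave (quasi-concave) distribution. It is supplemented by [13, Theorem 5]: the function $\mathbb P(By\le z)$ is logconcave in $z$ if $B$ is a nonnegative matrix and $y$ has independent gamma components. Apart from point masses, none of these distributions has an atom. Inflows counted in whole units are therefore excluded, and so are models in which a year may pass without a storm.

Integer inflows have been treated by Dentcheva, Prékopa and Ruszczyński [5], who derive bounds from $p$-efficient points and a discrete notion of concavity. Prékopa and Unuvar [14] use $p$-efficient points in network design. For counts of integer flows, Barvinok [3] proved logconcavity up to a correction factor. Leake and Mohammadi Yekta [10] recently obtained exact logconcavity along lines for contingency tables, with applications to totally unimodular polytopes. Our problem differs in two respects. The linear system describing the event in (1.2) need not be totally unimodular, and logconcavity along lattice lines does not suffice for convexity of (1.3). Section 5 illustrates both points.

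There are two main results.

* **Integer inflows (Theorems 5 and 6).** On every river tree with independent nonnegative integer inflows, $h$ has a logconcave extension from the lattice exactly when each inflow has a logconcave distribution function. Multinomial and similar dependence is allowed within unbranched reaches. Arbitrary dependence is not, as an example shows.
* **Infinitely divisible inflows (Theorem 10).** We determine all Lévy processes for which the conclusion of [13, Theorem 5] holds at every time. The reliability is logconcave when $y$ is the sum of a value of such a process and an independent logconcave vector. This contains [13, Theorem 5] and the logconcave case of [13, Theorem 8].

The quasi-concave case of [13, Theorem 8] is not extended here.

## 2 Mathematical properties of the model with integer inflows

A bounded function $h\ge0$ will be called *logconcave on* $\mathbb Z^n$ if

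$$h(K)\ge\prod_j h(K^j)^{\lambda_j}\tag{2.1}$$

whenever a lattice point $K$ is a convex combination $\sum_j\lambda_jK^j$ of any finite number of lattice points. This holds if and only if $h$ is the restriction of a logconcave function on $\mathbb R^n$. Indeed, the supremum of the right-hand side over all representations of a real point defines such an extension. For a distribution function $F$ on $\mathbb Z$ the condition reads $F(t)^2\ge F(t-1)F(t+1)$.

To verify (2.1) it suffices to show, for every $k$, that

$$\prod_{j=1}^k h(K^j)\le h(K)^k\qquad\text{if } K^1+\dots+K^k=kK.\tag{2.2}$$

To see this, discard zero weights in (2.1). We may then assume that all $h(K^j)>0$. The weights representing $K$ form a rational polytope, so $\sum_j\lambda_j\log h(K^j)$ is maximal at a rational point. Rational weights are reduced to equal weights by repeating points.

Fix $k$. Throughout this section $j$ runs over $1,\dots,k$ and $r$ over $0,\dots,k-1$. For an integer $s$ put

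$$[s]_r=\lfloor (s+r)/k\rfloor ,$$

and apply this to vectors componentwise. The numbers $[s]_0\le\dots\le[s]_{k-1}$ are the unique nondecreasing $k$-tuple of integers that has sum $s$ and whose members differ by at most one.

Our first tool is an inequality for $2k$ functions. For $k=2$ it is due to Klartag and Lehec [9], and in higher dimension to Halikias, Klartag and Slomka [7]. On $\{0,1\}^d$ it is the theorem of Rinott and Saks [15] and Aharoni and Keich [1]. We prove it by the entropy method that Gozlan, Roberto, Samson and Tetali [6] used for $k=2$, together with an exchange argument familiar from queueing theory [8].

**THEOREM 1.** *Let $f_j$ and $g_r$ be nonnegative summable functions on $\mathbb Z^d$ such that*

$$\prod_j f_j(t^j)\le\prod_r g_r([t^1+\dots+t^k]_r)\qquad\text{for all }t^1,\dots,t^k\in\mathbb Z^d.\tag{2.3}$$

*Then $\prod_j\sum_t f_j(t)\le\prod_r\sum_t g_r(t)$.*

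PROOF. Let $d=1$. By truncation and a common translation we may assume that the $f_j$ are supported in $\{0,\dots,N\}$. We may also assume that none of them is identically zero. Put $p_j=f_j/\sum_t f_j(t)$ and $c_{j,t}=p_j(0)+\dots+p_j(t)$, so that $c_{j,-1}=0$ and $c_{j,N}=1$.

Arrange the $kN$ numbers $c_{j,t}$, $0\le t<N$, in the order $b_1\le\dots\le b_{kN}$. Set $b_l=0$ for $l\le0$ and $b_l=1$ for $l>kN$. If $\omega$ is uniform on $(0,1)$, then

$$X_j=\#\{t:\ 0\le t<N,\ c_{j,t}<\omega\}$$

has distribution $p_j$. The sum $S=\sum_jX_j$ satisfies $S\ge l$ exactly when $\omega>b_l$. Hence $[S]_r$ has the distribution

$$q_r(t)=b_{k(t+1)-r}-b_{kt-r},\qquad 0\le t\le N.$$

Call $b_{1-k},\dots,b_{kN}$ the left endpoints and $b_1,\dots,b_{kN+k}$ the right endpoints. The intervals $[c_{j,t-1},c_{j,t}]$, of lengths $p_j(t)$, match the left endpoints with the right endpoints. The numbers $q_r(t)$ are the lengths in the order-preserving matching, which pairs $b_l$ with $b_{l+k}$.

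If a matching is not order-preserving, it has an inversion at two consecutive left endpoints. This gives intervals $[a,e]$ and $[a',e']$ with $a\le a'\le e'\le e$. Replace them by $[a,e']$ and $[a',e]$. The new lengths lie between the old ones and have the same sum. Thus the sum of the concave function $-u\log u$ over all lengths does not decrease, while the number of inversions drops. Writing $H$ for entropy, we conclude that

$$\sum_jH(p_j)\le\sum_rH(q_r).$$

By (2.3) and Jensen's inequality,

$$\begin{aligned}\sum_j\log\sum_tf_j(t)&=\sum_j\big(\mathbb E\log f_j(X_j)+H(p_j)\big)\\&\le\sum_r\big(\mathbb E\log g_r([S]_r)+H(q_r)\big)\le\sum_r\log\sum_tg_r(t).\end{aligned}$$

For $d>1$, fix the first components of $t^1,\dots,t^k$ and apply the case $d-1$ to the others. It follows that the sums over the last $d-1$ components satisfy (2.3) in dimension one. The case $d=1$ completes the proof. $\square$

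The next statement is a standard property of $L^\natural$-concave functions (see Murota [11]). We include the short proof.

**THEOREM 2.** *Suppose that a function $\pi\ge0$ on $\mathbb Z^d$ satisfies*

$$\pi(a)\pi(b)\le\pi\Big(\Big\lfloor\frac{a+b}2\Big\rfloor\Big)\,\pi\Big(\Big\lceil\frac{a+b}2\Big\rceil\Big),\qquad a,b\in\mathbb Z^d.\tag{2.4}$$

*Then (2.3) holds with all $f_j$ and $g_r$ equal to $\pi$.*

PROOF. Consider the $k$-tuples $(a^j)$ that have sum $s=\sum_jt^j$ and satisfy $\prod_j\pi(a^j)\ge\prod_j\pi(t^j)$. Among the finitely many that minimize $\sum_j|a^j|^2$, choose one that maximizes $\sum_j(\mathbf 1\cdot a^j)^2$, where $\mathbf 1=(1,\dots,1)$.

By (2.4) we may replace any two members by their rounded midpoints. If they differed by at least two in some component, this would decrease the first sum. So they differ by at most one in every component, and the replacement yields their componentwise minimum and maximum. This leaves the first sum unchanged. It increases the second sum unless the two members are comparable. The chosen tuple is therefore a chain, and it consists of $[s]_0,\dots,[s]_{k-1}$. $\square$

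We shall pass a strengthened form of (2.2) down the river. Call a system $(f_j;g_r)$ of bounded nonnegative functions on $\mathbb Z$ *admissible* if it satisfies (2.3) and every $g_r$ is nonincreasing. For integer random variables $U_1,\dots,U_k,U$, write $(U_j)\prec U$ if

$$\prod_j\mathbb Ef_j(U_j)\le\prod_r\mathbb Eg_r(U)\qquad\text{for every admissible system.}\tag{2.5}$$

This relation depends only on the individual distributions.

**THEOREM 3.** *Let $(f_j;g_r)$ be admissible, and let $u_1,\dots,u_k$ be integers with sum $s$.*

(i) *The system $\big(f_j(\max(u_j,\cdot));\ g_r(\max([s]_r,\cdot))\big)$ is admissible.*

(ii) *The system $\big(f_j(u_j+\cdot);\ g_r([s]_r+\cdot)\big)$ is admissible after a cyclic renumbering of its last $k$ functions.*

(iii) *Suppose that $(U_j)\prec U$ and $(W_j)\prec W$, where $U_j$ is independent of $W_j$ and $U$ is independent of $W$. Then $(U_j+W_j)\prec U+W$ and $(\max(U_j,W_j))\prec\max(U,W)$.*

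PROOF. Let $w_1,\dots,w_k$ be integers with sum $w$. We have

$$\sum_j\max(u_j,w_j)\ge\max(s,w),\qquad[\max(s,w)]_r=\max([s]_r,[w]_r).$$

Since $g_r$ is nonincreasing, (i) follows.

Let $r'$ be the remainder of $s+r$ modulo $k$. The map $r\mapsto r'$ is a cyclic shift, and

$$[s+w]_r=[s]_r+[w]_{r'}.$$

Giving the function $g_r([s]_r+\cdot)$ the index $r'$ proves (ii).

For (iii), put $\Phi_j(u)=\mathbb Ef_j(u+W_j)$ and $\Gamma_r(u)=\mathbb Eg_r(u+W)$. The right-hand side of (2.5) is unaffected by renumbering. Hence (ii) and $(W_j)\prec W$ give $\prod_j\Phi_j(u_j)\le\prod_r\Gamma_r([s]_r)$. Thus $(\Phi_j;\Gamma_r)$ is admissible, and $(U_j)\prec U$ gives the assertion for sums. For maxima, use (i) in place of (ii). $\square$

The renumbering in (ii) prevents rounding errors from accumulating at a confluence. For $k=2$ it resembles the alternating operation in [7, formula (2)].

**THEOREM 4.** *An integer random variable $U$ satisfies $(U,\dots,U)\prec U$ for every $k$ if and only if its distribution function $F$ is logconcave on $\mathbb Z$.*

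PROOF. For necessity take $k=2$. Let $f_1$ and $f_2$ be the indicators of $(-\infty,t-1]$ and $(-\infty,t+1]$, and let $g_0=g_1$ be the indicator of $(-\infty,t]$. This system is admissible, and (2.5) gives $F(t-1)F(t+1)\le F(t)^2$.

For sufficiency, first suppose that the probability function $\pi$ of $U$ satisfies (2.4). By Theorem 2, we can apply Theorem 1 to $\pi f_j$ and $\pi g_r$, which gives (2.5). This covers constants. It also covers the reflected geometric variables with distribution function $\exp(-\alpha(c-t)^+)$, where $\alpha>0$ and $c\in\mathbb Z$.

In the general case choose integers $a<b$ with $F(a)>0$. Put $F_{a,b}(t)=0$ for $t<a$ and $F_{a,b}(t)=F(\min(t,b))/F(b)$ for $t\ge a$. The sequence $\psi=-\log F_{a,b}$ is convex for $t\ge a$ and vanishes for $t\ge b$. Therefore, for $t\ge a$,

$$\psi(t)=\sum_{c=a+1}^b\alpha_c(c-t)^+,\qquad\alpha_c=\psi(c-1)-2\psi(c)+\psi(c+1)\ge0.$$

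So $F_{a,b}$ is the distribution function of the maximum of the constant $a$ and finitely many independent reflected geometric variables. By Theorem 3(iii) it has the required property.

Let $b\to\infty$, and let $a$ decrease to $\inf\{t:F(t)>0\}$. The distributions converge to that of $U$ in total variation, and (2.5) passes to the limit. $\square$

A *reach* is a sequence of reservoirs $i_1,\dots,i_d$, $d\ge1$, such that $A_{i_{l+1}}=\{i_l\}$ for $l<d$. Its *cumulated inflows* are $T_l=y_{i_l}+\dots+y_{i_d}$, $l=1,\dots,d$. Every single reservoir is a reach.

**THEOREM 5.** *Let the inflows be integer valued. Suppose that the reservoirs can be partitioned into reaches whose inflow vectors are independent, and that each reach satisfies one of the following conditions.*

(a) *It consists of one reservoir, whose inflow has a logconcave distribution function on $\mathbb Z$.*

(b) *The joint probability function of its cumulated inflows satisfies (2.4).*

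*Then the reliability $h$ is logconcave on $\mathbb Z^n$.*

PROOF. Let $K^1+\dots+K^k=kK$, all vectors being integral. Write $o_i(K)$ for the random overflow under the capacities $K$. We show by induction in the downstream direction that

$$(o_i(K^j))\prec o_i(K)\tag{2.6}$$

whenever $i$ is the last reservoir of a reach.

Consider a reach, and for simplicity label its reservoirs $1,\dots,d$. Let $W_j=\sum_{l\in A_1}o_l(K^j)$ and $W=\sum_{l\in A_1}o_l(K)$. Each $l\in A_1$ is the last reservoir of its own reach. The basins draining through the different $l\in A_1$ are disjoint unions of reaches. Hence the terms of each sum are independent of one another and of $T=(T_1,\dots,T_d)$. The induction hypothesis and Theorem 3(iii) give $(W_j)\prec W$. This also holds if $A_1$ is empty, since then all these variables are zero.

Put $C_l=K_l+\dots+K_d$, and define $C^j$ from $K^j$ in the same way. For $t\in\mathbb Z^d$ let

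$$\alpha(t,C)=\max(0,\,t_2-C_2,\dots,t_d-C_d),\qquad\beta(t,C)=t_1-C_1.$$

Iterating (1.1) along the reach, we obtain

$$o_d(K)=\max\big(\alpha(T,C),\ \beta(T,C)+W\big),$$

and likewise for $K^j$. Given an admissible system, define

$$\Phi_j(t)=\mathbb Ef_j\big(\max(\alpha(t,C^j),\,\beta(t,C^j)+W_j)\big),$$

$$\Gamma_r(t)=\mathbb Eg_r\big(\max(\alpha(t,C),\,\beta(t,C)+W)\big).$$

Take $t^1,\dots,t^k\in\mathbb Z^d$ with sum $s$. Set $a=\sum_j\alpha(t^j,C^j)$ and $b=\sum_j\beta(t^j,C^j)$. Apply Theorem 3(i) with the integers $\alpha(t^j,C^j)$, then Theorem 3(ii) with the integers $\beta(t^j,C^j)$, and finally the relation $(W_j)\prec W$. The result is

$$\prod_j\Phi_j(t^j)\le\prod_r\mathbb Eg_r\big(\max([a]_r,\,[b]_r+W)\big).$$

Now $a\ge0$, $a\ge s_l-kC_l$ for $l\ge2$, and $b=s_1-kC_1$. Since $C$ is integral,

$$[a]_r\ge\alpha([s]_r,C),\qquad[b]_r=\beta([s]_r,C).$$

The $g_r$ are nonincreasing, so

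$$\prod_j\Phi_j(t^j)\le\prod_r\Gamma_r([s]_r).$$

In case (a), the system $(\Phi_j;\Gamma_r)$ is therefore admissible, and Theorem 4 applies to $T$. In case (b), let $\pi$ be the probability function of $T$. By Theorem 2 we can apply Theorem 1 to $\pi\Phi_j$ and $\pi\Gamma_r$. In both cases

$$\prod_j\mathbb E\Phi_j(T)\le\prod_r\mathbb E\Gamma_r(T).$$

By independence, this is (2.6) for the last reservoir of the reach.

The root is the last reservoir of a reach. Use (2.6) at the root, with all $f_j$ and $g_r$ equal to the indicator of $(-\infty,0]$. This system is admissible because $s\le0$ implies $[s]_r\le0$. We obtain (2.2), which proves the theorem. $\square$

For independent inflows the hypothesis cannot be weakened on any tree.

**THEOREM 6.** *Fix a river tree, and let $y_1,\dots,y_n$ be independent nonnegative integer random variables. Then (2.1) holds for all nonnegative integer capacities if and only if the distribution function $F_i$ of every $y_i$ is logconcave on $\mathbb Z$.*

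PROOF. Sufficiency is Theorem 5. For necessity fix $i$, and let $D$ be the set of reservoirs strictly downstream of $i$. For $l\in D$ let $K_l=m_l$ be the smallest possible value of $y_l$. Put $K_i=t\ge0$, and let all other capacities tend to infinity.

With probability tending to one, none of these other reservoirs overflows. In that event the flood is retained exactly when $y_i\le t$ and $y_l=m_l$ for all $l\in D$. Hence

$$h(K)\to F_i(t)\prod_{l\in D}\mathbb P(y_l=m_l).$$

The product is positive and does not depend on $t$. Thus $F_i(t)^2\ge F_i(t-1)F_i(t+1)$ for $t\ge1$. For $t\le0$ the inequality is trivial. $\square$

In the notation of [13], the $y_i$ are sums of disjoint groups of terminal inputs. By Theorems 3(iii) and 4, independent sums preserve logconcavity of the distribution function. So for independent terminal inputs it is enough to check the condition on each of them.

## 3 Mathematical properties of the model with infinitely divisible inflows

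Now the capacities are real, and the inflows may be dependent throughout the tree. We begin by recalling two results.

**THEOREM 7.** [12, 4]. *If $\mu$ is a logconcave probability measure, possibly degenerate, and $f(z,v)$ is a bounded Borel function that is logconcave in $(z,v)$, then $\int f(z,v)\,\mu(dv)$ is logconcave in $z$.*

**THEOREM 8.** [16, Corollary 8.9]. *Let $Y_t$ be a Lévy process with Lévy measure $\nu$. If $f$ is bounded, continuous and zero near the origin, then $t^{-1}\mathbb Ef(Y_t)\to\int f\,d\nu$ as $t\downarrow0$.*

By the portmanteau theorem, it follows that $t^{-1}\mathbb P(Y_t\in E)\to\nu(E)$ for every Borel set $E$ that is bounded away from the origin and has $\nu(\partial E)=0$.

Let $\mathcal F$ be the class of logconcave, upper semicontinuous functions $f(K,y)$ with values in $[0,1]$ that are nonincreasing in $y\in\mathbb R^n$. The vector $K$ may have any dimension. Call a probability measure $\mu$ on $\mathbb R^n$ *preserving* if

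$$f_\mu(K,y)=\int f(K,y+v)\,\mu(dv)$$

belongs to $\mathcal F$ for every $f\in\mathcal F$. Only logconcavity is at issue: monotonicity is clear, and upper semicontinuity follows from Fatou's lemma. This is essentially the mirror image of the multivariate IFR class of Savits [17], which has analogous closure properties.

**THEOREM 9.** *The preserving measures include all logconcave probability measures. They are closed under convolution and weak convergence.*

PROOF. The first assertion follows from Theorem 7, and closure under convolution follows by iteration.

Let preserving measures $\mu_l$ converge weakly to a probability measure $\mu$. Realize them by random vectors with $v_l\to v$ almost surely. For $\varepsilon>0$ we eventually have $v_l-\varepsilon\mathbf 1\le v$. Fatou's lemma, with upper semicontinuity and monotonicity respectively, gives

$$\limsup_l f_{\mu_l}(K,y)\le f_\mu(K,y)\le\liminf_l f_{\mu_l}(K,y-\varepsilon\mathbf 1).$$

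Let $(K,y)=(1-\lambda)(K^0,y^0)+\lambda(K^1,y^1)$. Logconcavity of $f_{\mu_l}$ at the three shifted points now yields

$$f_\mu(K,y-\varepsilon\mathbf 1)\ge f_\mu(K^0,y^0)^{1-\lambda}f_\mu(K^1,y^1)^\lambda.$$

Let $\varepsilon\downarrow0$ and use the upper semicontinuity of $f_\mu$. $\square$

In one dimension, compound Poisson variables whose positive jumps have a nonincreasing density are known to have logconcave distribution functions [2]. The next theorem gives the exact condition on the process in every dimension.

**THEOREM 10.** *For a Lévy process $Y_t$ in $\mathbb R^n$ with Lévy measure $\nu$, the following are equivalent.*

(a) *For every $t>0$ and every nonnegative matrix $B$, the function $\mathbb P(BY_t\le z)$ is logconcave in $z$.*

(b) *The measure $\nu$ is concentrated on $\mathbb R^n_+$, and for every nonnegative matrix $B$ the function $\psi_B(z)=\nu\{v:Bv\not\le z\}$ is convex on the open positive orthant.*

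(c) *For every $t>0$, every random vector $u$ that has a logconcave distribution and is independent of $Y_t$, and every finite convex function $\varphi(K,y)$ that is nondecreasing in $y$, the function $\mathbb P(\varphi(K,u+Y_t)\le0)$ is logconcave in $K$.*

*Under these conditions the reliability of every river tree with inflow $y=u+Y_t$ is logconcave on $\mathbb R^n$.*

PROOF. To deduce (a) from (c), take $u=0$ and $\varphi(z,y)=\max_i((By)_i-z_i)$. The last assertion is the case $\varphi=x_n-K_n$ of (c). This function is convex, and nondecreasing in $y$, by induction in (1.1).

*(a) implies (b).* Suppose that $\nu\{v_i<-2\varepsilon\}>0$ for some $i$ and $\varepsilon>0$. Let $F_t$ be the distribution function of the $i$th component of $Y_t$. By Theorem 8, as $t\downarrow0$,

$$F_t(-2\varepsilon)\ge ct,\qquad F_t(-\varepsilon)=O(t),\qquad F_t(\varepsilon)\to1$$

with some $c>0$. This contradicts $F_t(-\varepsilon)\ge F_t(-2\varepsilon)^{2/3}F_t(\varepsilon)^{1/3}$. So $\nu$ is concentrated on $\mathbb R^n_+$.

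The convex functions $-t^{-1}\log\mathbb P(BY_t\le z)$ converge to $\psi_B(z)$ at every $z>0$ for which all hyperplanes $(Bv)_i=z_i$ are $\nu$-null. Take two positive points and a convex combination of them. After translation by $\varepsilon\mathbf 1$, all three have this property, except for countably many $\varepsilon>0$. Thus $\psi_B$ satisfies the convexity inequality at the translated points. Since $\psi_B(z+\varepsilon\mathbf 1)\uparrow\psi_B(z)$ as $\varepsilon\downarrow0$, the function $\psi_B$ is convex.

*(b) implies (c).* By a *lower set* we mean a closed convex set $D$ with $D-\mathbb R^n_+\subset D$. Fix $0<\lambda<1$ and $\varepsilon>0$. We proceed in four steps.

Step 1. Let $D^0,D^1,D$ be lower sets containing $\varepsilon\mathbf 1$, with $(1-\lambda)D^0+\lambda D^1\subset D$. We claim that

$$\nu(\mathbb R^n\setminus D)\le(1-\lambda)\,\nu(\mathbb R^n\setminus D^0)+\lambda\,\nu(\mathbb R^n\setminus D^1).\tag{3.1}$$

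We may assume $D\ne\mathbb R^n$. Then $D$ is an intersection of countably many half-spaces $b_i\cdot v\le z_i$, with $b_i\ge0$ and $b_i\ne0$. Let $z_i^0$ and $z_i^1$ be the suprema of $b_i\cdot v$ over $D^0$ and $D^1$. They are positive and satisfy $(1-\lambda)z_i^0+\lambda z_i^1\le z_i$, so they are finite. If $B$ has rows $b_1,\dots,b_q$, then monotonicity and convexity give

$$\psi_B(z)\le(1-\lambda)\psi_B(z^0)+\lambda\psi_B(z^1).$$

The right-hand side is at most that of (3.1). Letting $q\to\infty$ proves the claim.

Step 2. Put $\sigma_\varepsilon(v)=(v-\varepsilon\mathbf 1)^+$, componentwise. Let $\nu_\varepsilon$ be the image of $\nu$ under $\sigma_\varepsilon$, with the mass at the origin removed. Its total mass $M$ is finite. For $\tau>0$ with $\tau M\le1$, define the probability measure

$$\mu=(1-\tau M)\delta_0+\tau\nu_\varepsilon.$$

Let $D^0,D^1,D$ be lower sets containing the origin, with $(1-\lambda)D^0+\lambda D^1\subset D$. The components of $\sigma_\varepsilon$ are convex and nondecreasing. Therefore the inverse images of the three sets satisfy the assumptions of Step 1. Also $\mu(D)=1-\tau\nu(\mathbb R^n\setminus\sigma_\varepsilon^{-1}D)$, and similarly for $D^0$ and $D^1$. Hence

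$$\mu(D)\ge(1-\lambda)\mu(D^0)+\lambda\mu(D^1).\tag{3.2}$$

Step 3. We show that $\mu$ is preserving. Let $f\in\mathcal F$ and $(K,y)=(1-\lambda)(K^0,y^0)+\lambda(K^1,y^1)$. Put $a_i=f(K^i,y^i)$ for $i=0,1$. Since $\mu$ is concentrated on $\mathbb R^n_+$, we have $f(K^i,y^i+v)\le a_i$ for $\mu$-almost every $v$. In particular, there is nothing to prove if $a_0a_1=0$.

Otherwise let $a=a_0^{1-\lambda}a_1^\lambda$. For $0<\theta<1$, inequality (3.2) applies to

$$D^i=\{v:f(K^i,y^i+v)\ge\theta a_i\},\qquad D=\{v:f(K,y+v)\ge\theta a\}.$$

Integrating over $\theta$ and using the inequality of the arithmetic and geometric means, we get

$$\frac{f_\mu(K,y)}a\ge(1-\lambda)\frac{f_\mu(K^0,y^0)}{a_0}+\lambda\frac{f_\mu(K^1,y^1)}{a_1}\ge\frac{f_\mu(K^0,y^0)^{1-\lambda}f_\mu(K^1,y^1)^\lambda}a.$$

Step 4. Take $\tau=t/l$. As $l\to\infty$, the $l$-fold convolution of $\mu$ converges to the compound Poisson distribution with Lévy measure $t\nu_\varepsilon$. By Theorem 9, this distribution and its translates are preserving. One translate has the characteristic function

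$$\xi\mapsto\exp\Big(t\int\big(e^{i\xi\cdot\sigma_\varepsilon(v)}-1-i\xi\cdot\sigma_\varepsilon(v)1_{\{|v|\le1\}}\big)\,\nu(dv)\Big).$$

On $\mathbb R^n_+$ we have $|\sigma_\varepsilon(v)|\le|v|$, and $\sigma_\varepsilon(v)\to v$ as $\varepsilon\downarrow0$. By dominated convergence, these translates converge weakly to the jump part of $Y_t$ in the Lévy–Khintchine formula. The drift, the Gaussian part and $u$ have logconcave distributions. So the distribution of $u+Y_t$ is preserving, by Theorem 9. Applying this to the indicator of $\{\varphi\le0\}$, which belongs to $\mathcal F$, gives (c). $\square$

The necessity of (b) refers to the family of all nonnegative matrices. We do not claim it for the reliability of one fixed tree.

## 4 Consequences for the solution of problem (1.3)

Under the conditions of Theorem 10, the feasible set of (1.3) is convex at every level $p$. For integer capacities let

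$$Q=\{K\in\mathbb Z^n:0\le K\le V\},\qquad Q_p=\{K\in Q:h(K)\ge p\}.$$

**THEOREM 11.** *Under the assumptions of Theorem 5,*

$$Q_p=\operatorname{conv}(Q_p)\cap\mathbb Z^n\qquad\text{for every }0<p<1.\tag{4.1}$$

*Moreover, for every $K^0\in Q$ with $h(K^0)>0$ there is a vector $\gamma$ such that*

$$\log h(K)\le\log h(K^0)+\gamma\cdot(K-K^0),\qquad K\in Q.\tag{4.2}$$

PROOF. Equation (4.1) follows directly from (2.1). For (4.2), consider the points $K\in Q$ with $h(K)>0$. Maximize $\sum_K\lambda_K\log h(K)$ over these points, subject to

$$\lambda\ge0,\qquad\sum_K\lambda_K=1,\qquad\sum_K\lambda_K(K-K^0)=0.$$

By (2.1) the optimal value is $\log h(K^0)$. An optimal solution of the dual linear program supplies $\gamma$. Where $h(K)=0$, inequality (4.2) is trivial. $\square$

Thus replacing the reliable designs by their convex hull, as is done in relaxations by $p$-efficient points, admits no unreliable integer design. If $0<h(K^0)<p$, then

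$$\gamma\cdot(K-K^0)\ge\log p-\log h(K^0)$$

cuts off $K^0$ and retains all of $Q_p$. These cuts are the lattice counterparts of the supporting hyperplanes used in [13]. We make no claim about the cost of computing them.

## 5 Examples

*Independent integer inflows.* Condition (a) of Theorem 5 holds for Poisson, binomial and geometric inflows, and for every nonincreasing probability function on the nonnegative integers. It also holds when a real inflow with logconcave distribution function is rounded up to a whole number of units. This includes gamma, lognormal and Gumbel inflows, however large the common unit is.

*Dependent integer inflows.* Condition (b) of Theorem 5 holds if the inflows of a reach have a probability function of the form

$$\prod_{1\le i\le l\le d}w_{il}(y_i+\dots+y_l),$$

where the $w_{il}$ are logconcave sequences without internal zeros. Indeed, each argument is a difference $T_i-T_{l+1}$, with $T_{d+1}=0$. For $m,m'\in\frac12\mathbb Z$, the numbers $\lfloor m\rfloor-\lfloor m'\rfloor$ and $\lceil m\rceil-\lceil m'\rceil$ are the floor and the ceiling of $m-m'$ in some order. So each factor satisfies (2.4). The multinomial and multivariate hypergeometric distributions have this form.

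*Storm models.* Suppose that $\nu$ is a mixture of measures on rays $\{s\theta:s>0\}$, $\theta\in\mathbb R^n_+$, each with a nonincreasing density $\kappa_\theta(s)$. One ray contributes

$$\int_{\rho(z)}^\infty\kappa_\theta(s)\,ds,\qquad\rho(z)=\min_{i:(B\theta)_i>0}\frac{z_i}{(B\theta)_i},$$

to $\psi_B(z)$, or nothing if $B\theta=0$. This is a convex nonincreasing function of the concave function $\rho$, so condition (b) of Theorem 10 holds.

Finitely many rays with densities $\vartheta e^{-s}/s$ give the multivariate gamma distributions used in [13]. Densities $s^{-1-\alpha}$, $0<\alpha<1$, give positive stable inflows. A further example is a Poisson number of independent, identically distributed storms. Each storm is an exponential magnitude multiplied by an independent nonnegative vector, which describes its spread over the basin. The distribution of this vector is arbitrary. The total inflow has an atom at the origin, and yet $h$ is logconcave.

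*Dependence across a confluence.* Let reservoirs 1 and 2 drain into reservoir 3. Let $y_3=0$, and let $y_1=y_2$ take the values 0 and 1 with probability $1/2$ each. The joint probability function is logconcave on $\mathbb Z^3$. However, $h(0,0,t)$ equals $1/2,\,1/2,\,1$ for $t=0,1,2$, which is not logconcave. So the literal lattice version of [13, Theorem 8] is false, and some restriction on dependence is needed in Theorem 5.

*The role of the tree.* Let $y_1,y_2,y_3$ be independent, each equal to 1 with probability $0.9$ and to 0 otherwise. Put

$$G(t)=\mathbb P(y_1+y_2\le t,\ y_2+y_3\le t,\ y_1+y_3\le t).$$

Then $G(0)=0.001$, $G(1)=0.028$ and $G(2)=1$, so $G(1)^2<G(0)G(2)$. Hence [13, Theorem 5] has no lattice version for general 0–1 matrices, even along lines. The matrix of these three inequalities has determinant $2$. It occurs as a submatrix of the system for the river in [13, Section 4], which is therefore not totally unimodular. Theorem 5 covers that river because its right-hand sides are tied to the capacities through (1.1).

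*Lines are not enough.* The indicator of $\{(1,0),(0,1),(-1,-1)\}$ is logconcave along every lattice line, but it vanishes at the centroid $(0,0)$ of its support. This is why (4.1) requires (2.2) for all $k$, and not only for $k=2$.
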